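\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\hmr}{hyper-minrank}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lopt}{\ell^\star_{\mathrm{lin}}}

\begin{document}

\title{Hyper-Minrank by Factorization: A Short Proof for Binary Scalar Linear Multi-Sender Index Coding}
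\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Khalesi and Elia that, for every binary single-unicast index coding problem with $N$ senders and $K$ receivers, the optimal scalar linear broadcast length is the \emph{hyper-minrank} of the side-information hypergraph $\G$. A linear code is a solution of $\sum_n\D_n\E_n+\B=\I$ with prescribed zeros. By pairing up senders, we show that a matrix $[\A_1\,\cdots\,\A_N]$ fits $\G$ exactly when it solves $\sum_n\A_n+\B=\I$ with the corresponding zeros. Achievability and converse are then the substitution $\A_n=\D_n\E_n$, read in its two directions. The argument preserves the load of each sender, and it shows that, in this setting, the hyper-minrank equals the minimum rank of the earlier fitting matrices of Kim and No.
\end{abstract}

\section{Introduction}

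In \emph{index coding}, introduced by Birk and Kol~\cite{BK}, a sender shortens its broadcast by using the messages that its receivers already hold. Bar-Yossef \emph{et al.}~\cite{BBJK} proved that the shortest binary scalar linear code has length equal to the \emph{minrank} of the side-information graph.

In the \emph{multi-sender} problem of Ong, Ho, and Lim~\cite{OHL}, each sender stores only part of the library. A receiver may then have to add the signals of several senders to remove a message that it neither wants nor knows. The \emph{embedded} problem of Porter and Wootters~\cite{PW}, in which the senders are the receivers themselves, is a special case.

Several works describe linear codes for such problems by rank minimization. Kubjas and Skachek~\cite[Thm.~IV.1]{KS}, for one-round data dissemination, and Li, Ong, and Johnson~\cite{LOJ}, for multi-sender unicast, minimize a sum of per-sender ranks subject to the decoding requirements. Kim and No~\cite{KN} build these requirements into a fitting matrix with one block per sender, and minimize the rank of the whole matrix. More recently, Khalesi and Elia~\cite{KE} attached to each instance a hypergraph $\G$ with demand, cached-data, and coupled hyperedges, and defined fitting through its valid sub-hypergraphs. Their main theorem states that
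\begin{equation}\label{eq:main}
\lopt(\G)=\hmr(\G)\triangleq\min_{\A\text{ fits }\G}\ \sum_{n=1}^N\rank(\A_n).
\end{equation}
Their achievability proof expands each decoder's output over the three classes of hyperedges. Their converse uses a span lemma, a distinguished sender for each receiver, and a three-stage construction of a sub-hypergraph.

\medskip
\noindent\textbf{Our results (From hyperedges to one matrix identity).}
We prove \eqref{eq:main} by keeping the hypergraph and the code apart. Each hyperedge affects a single position $(k,j)$ of the blocks $\A_1,\dots,\A_N$, where it flips the entry of one block or of two. Single flips produce every pattern, and double flips produce exactly the patterns of even weight. Hence, apart from the storage constraints, fitting is a condition on the \emph{sum} $\sum_n\A_n$ alone. This condition is the decoding equation, and the theorem follows by rank factorization.

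\paragraph*{Origin of the ideas}
The hypergraph and the theorem are from~\cite{KE}. The closest earlier argument is that of Kim and No: the condition on the sum of the blocks, and the splitting of a decoder sender by sender, both appear in~\cite[Sec.~III]{KN}. Writing a linear scheme as a decoding matrix times an encoding matrix with prescribed zeros is standard in distributed computing; see, e.g.,~\cite{KE23} and~\cite[Thm.~3]{XG}. The parity fact above is folklore. What we add is the identification of hypergraphic fitting with the condition on the sum, and the resulting proof, which invokes no result from these works.

\medskip
\noindent\textbf{Summary of main contributions} (binary field, single unicast, scalar linear codes):
\begin{itemize}
\item \textbf{Fitting as a linear condition.} Lemma~\ref{lem:fit} describes all matrices that fit $\G$. It is the only step of the proof in which hyperedges appear.
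\item \textbf{Both directions from one substitution.} Theorem~\ref{thm:main} gives \eqref{eq:main} for all $K$ and $N$, all placements of the library at the senders, and all side information, together with its sender-by-sender form.
\item \textbf{Relation to earlier fitting matrices.} Corollary~\ref{cor:KN} shows that the minimizations in~\cite{KE} and~\cite{KN} have the same value.
\end{itemize}

\noindent\textbf{Paper organization.}
Section~\ref{sec:main} recalls the model and proves the theorem. Section~\ref{sec:comp} compares the proof with earlier ones, Section~\ref{sec:concl} concludes, and Appendix~\ref{app:ex} works through an example.

\paragraph*{Notations}
We write $[n]=\{1,\dots,n\}$. Matrices and ranks are over $\F$. The $(k,j)$ entry of $\A$ is $\A(k,j)$, the $K\times K$ identity matrix is $\I$, and its $k$th column is $\e_k$. A matrix may have no rows or no columns, and a product with inner dimension $0$ is zero.

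\section{Hypergraphic Formulation and Proof of Optimality}\label{sec:main}

The messages form a column vector $\x\in\F^K$. Sender $n\in[N]$ stores the bits indexed by $\M_n\subseteq[K]$, where $\bigcup_n\M_n=[K]$. Receiver $k\in[K]$ wants $x_k$ and knows the bits indexed by $\R(k)\subseteq[K]\setminus\{k\}$. We let $\cH_j\triangleq\{n:j\in\M_n\}$ be the set of senders that hold $x_j$.

We call a matrix with $K$ columns \emph{$n$-local} if its columns outside $\M_n$ are zero. We call $\B\in\F^{K\times K}$ a \emph{side-information matrix} if $\B(k,j)=0$ whenever $j\notin\R(k)$. The following definitions are those of~\cite{KE}, with the hyperedge $(k,j,n,n')$ of that paper written as $(k,j,\{n,n'\})$.

\begin{definition}[Side-information hypergraph]\label{def:G}
The hyperedges of $\G$ are the triples $(k,j,\cS)$, with $k,j\in[K]$ and $\cS\subseteq\cH_j$, of the following three kinds:
\begin{enumerate}
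\item \emph{demand}: $j=k$ and $|\cS|=1$;
\item \emph{cached-data}: $j\in\R(k)$ and $|\cS|=1$;
\item \emph{coupled}: $j\notin\R(k)\cup\{k\}$ and $|\cS|=2$.
\end{enumerate}
\end{definition}

\begin{definition}[Linear multi-sender index code]\label{def:code}
Sender $n$ broadcasts a linear function $\y_n\in\F^{\ell_n}$ of its stored bits. Receiver $k$ outputs a linear function of $\y_1,\dots,\y_N$ and of the bits it knows, and this output must be $x_k$ for every $\x$. The least total length $\sum_n\ell_n$ of such a code is $\lopt(\G)$.
\end{definition}

In matrix form, $\y_n=\E_n\x$ with $\E_n\in\F^{\ell_n\times K}$, and the column of all $K$ outputs is $\sum_n\D_n\y_n+\B\x$ with $\D_n\in\F^{K\times\ell_n}$. A linear code is therefore the same thing as a solution of
\begin{equation}\label{eq:code}
\sum_{n=1}^N\D_n\E_n+\B=\I,\qquad \text{each $\E_n$ $n$-local, $\B$ a side-information matrix.}
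\end{equation}

\begin{definition}[Valid sub-hypergraph]\label{def:valid}
A set $\G'$ of hyperedges of $\G$ is \emph{valid} if, for each $k$, it contains an odd number of demand hyperedges $(k,k,\cS)$.
\end{definition}

\begin{definition}[Composite adjacency matrix and fitting]\label{def:adj}
The \emph{composite adjacency matrix} of $\G'$ is $\A=[\A_1\,\cdots\,\A_N]$, with $K\times K$ blocks given by\footnote{This is the itemized rule in~\cite[Def.~4]{KE}, which is used in the worked matrices of that paper. The closed form printed after that rule has the demand indicator inside a sum of $N-1$ terms. We regard this as a misprint, since for odd $N$ it would make every diagonal zero.}
\[
\A_n(k,j)=\bigl|\{\cS:(k,j,\cS)\in\G',\ n\in\cS\}\bigr| \bmod 2.
\]
A matrix \emph{fits} $\G$ if it is the composite adjacency matrix of a valid $\G'$, and $\hmr(\G)$ is the minimum in~\eqref{eq:main}.
\end{definition}

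The minimum exists, because one demand hyperedge per receiver makes a valid set. We can now state and prove the main theorem of~\cite{KE}.

\begin{theorem}\label{thm:main}
For every instance of the above binary single-unicast problem,
\[
\lopt(\G)=\hmr(\G).
\]
More precisely, there is a linear code in which each sender $n$ sends at most $\ell_n$ bits if and only if some $\A$ that fits $\G$ has $\rank(\A_n)\le\ell_n$ for all $n$.
\end{theorem}

\begin{proof}
We first determine which matrices fit.

\begin{lemma}\label{lem:fit}
A matrix $\A=[\A_1\,\cdots\,\A_N]$ fits $\G$ if and only if, for some $\B$,
\begin{equation}\label{eq:fit}
\sum_{n=1}^N\A_n+\B=\I,\qquad \text{each $\A_n$ $n$-local, $\B$ a side-information matrix.}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $\cT_{kj}\triangleq\{n:\A_n(k,j)=1\}$. Read entry by entry, \eqref{eq:fit} says that each $\cT_{kj}$ is a subset of $\cH_j$ whose size is
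\[
\text{odd if } j=k,\qquad \text{arbitrary if } j\in\R(k),\qquad \text{even otherwise.}
\]
By Definitions~\ref{def:G}, \ref{def:valid} and~\ref{def:adj}, the hyperedges of a valid $\G'$ are chosen independently for each $(k,j)$, and $\A$ fits $\G$ exactly when each $\cT_{kj}$ is a symmetric difference of distinct subsets of $\cH_j$, namely of
\[
\text{an odd number of singletons if } j=k,\qquad \text{singletons if } j\in\R(k),\qquad \text{pairs otherwise.}
\]
The two lists agree in the first two cases, because the symmetric difference of $t$ distinct singletons is their union, of size $t$. They agree in the third, because a symmetric difference of pairs has even size, and every set of even size splits into disjoint pairs.
\end{proof}

For \emph{achievability}, let $\A$ fit $\G$. Let $\E_n$ consist of $\rank(\A_n)$ rows of $\A_n$ that span its row space. Then $\E_n$ is $n$-local and $\A_n=\D_n\E_n$ for some $\D_n$. This turns \eqref{eq:fit} into \eqref{eq:code}, giving a code in which sender $n$ sends $\rank(\A_n)$ bits.

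For the \emph{converse}, take a code \eqref{eq:code} and put $\A_n=\D_n\E_n$. Each row of $\A_n$ is a combination of rows of $\E_n$, so $\A_n$ is $n$-local and has rank at most $\ell_n$. This turns \eqref{eq:code} into \eqref{eq:fit}, so $\A$ fits $\G$.

This proves the second statement, and minimizing $\sum_n\ell_n$ gives the first.
\end{proof}

\begin{remark}[Classical and embedded cases]
For $N=1$, \eqref{eq:fit} is the fitting condition of~\cite{BBJK}, and Theorem~\ref{thm:main} is the minrank theorem. In general, the equation in \eqref{eq:fit} says that $\sum_n\A_n$ fits the side-information graph in that classical sense. The embedded single-unicast problem is the case $N=K$ and $\M_n=\R(n)$.
\end{remark}

\begin{remark}[Nonlinear decoders]\label{rem:nonlin}
Definition~\ref{def:code} takes the decoders to be linear, as~\cite{KE} does. By a standard argument (cf.~\cite{BBJK}), this loses nothing when the encoders are linear. Let $\mathbf{L}\x$ list all the bits that receiver $k$ hears or knows. If any decoder recovers $x_k$, then $\mathbf{L}\x\mapsto x_k$ is a well-defined map on the column space of $\mathbf{L}$. This map is linear, so it extends to a linear decoder.
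\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:comp}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{The Hypergraphic Proof}

The proof in~\cite{KE} handles hyperedges and codewords together, once in each direction. For achievability, \cite[Lemma~1]{KE} expands a decoder's output as a multiple sum of indicators and cancels the coupled terms. Here only the fact that a symmetric difference of pairs has even size remains of that computation. For the converse, \cite[Lemma~2]{KE}, the distinguished sender, the auxiliary vectors, and the staged construction are replaced by the product $\D_n\E_n$, whose rank bound is immediate, and by an arbitrary pairing of an even set.

The arbitrary pairing also covers a case that the construction in~\cite{KE}, as written, leaves out. For receiver $k$, that construction adds only coupled hyperedges through the distinguished sender, which stores $x_k$. Appendix~\ref{app:ex} gives an instance in which every optimal sub-hypergraph has a coupled hyperedge of receiver $k$ between two senders that do not store $x_k$.

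\subsection{The Fitting Matrices of Kim and No}

In the binary single-unicast case, the conditions of~\cite[Def.~3 and Cor.~1]{KN} on the matrix $[\A_1^{\top}\,\cdots\,\A_N^{\top}]$ are the entries of \eqref{eq:fit}. By Lemma~\ref{lem:fit}, the two papers thus use the same matrices, up to transposing the blocks. Their objectives differ: Kim and No minimize the joint rank
\[
\rho(\A)\triangleq\rank[\A_1^{\top}\,\cdots\,\A_N^{\top}],
\]
which for a given $\A$ can be smaller than $\sum_n\rank(\A_n)$.

Their argument is also short. It quotes a span lemma from~\cite{BBJK}, treats each receiver using auxiliary coefficients, and then normalizes these coefficients. To reach \eqref{eq:main} from their theorem, one still needs Lemma~\ref{lem:fit}, as well as a passage from the joint rank to the sum of ranks. Our proof shares their splitting of the decoder, since the $k$th row of $\D_n\E_n$ is the part of decoder $k$ that comes from sender $n$. It needs neither the normalization nor the passage between ranks, and the span lemma is needed only for nonlinear decoders (Remark~\ref{rem:nonlin}). In the other direction, their characterization follows at once in our setting.

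\begin{corollary}[cf.~{\cite[Thm.~1]{KN}}]\label{cor:KN}
In the setting of Theorem~\ref{thm:main}, $\hmr(\G)=\min\{\rho(\A):\A\text{ fits }\G\}$.
\end{corollary}

\begin{proof}
We always have $\rho(\A)\le\sum_n\rank(\A_n)$. For the reverse inequality between the minima, let $\A$ fit $\G$. Choose $\rho(\A)$ rows from the blocks that together span the rows of all blocks, and let $\E_n$ consist of those chosen from $\A_n$. Then $\E_n$ is $n$-local, and $\sum_n\A_n=\sum_n\D_n\E_n$ for suitable $\D_n$. By \eqref{eq:fit}, this is a code of length $\rho(\A)$, so Theorem~\ref{thm:main} gives $\hmr(\G)\le\rho(\A)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The hyper-minrank theorem for binary scalar linear codes rests on two facts: a set of even size can be split into pairs, and a matrix of rank $r$ factors through $r$ of its own rows. The first reduces hypergraphic fitting to the identity \eqref{eq:fit}, and the second makes this identity the decoding equation \eqref{eq:code}.

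\paragraph*{Scope}
Like the original theorem, Theorem~\ref{thm:main} makes no claim about nonlinear encoders. The clique bounds and the complexity estimates of~\cite{KE} are separate results, which we neither use nor reprove.

\appendices
\section{Illustrative Example}\label{app:ex}

Take $K=4$ and $N=3$. Let $\M_n=\{n,n+1\}$ and $\R(n)=\{n+1\}$ for $n\in[3]$, and let $\R(4)=\{1\}$. In the usual code for a directed cycle, sender $n$ sends $y_n=x_n+x_{n+1}$. Receiver $n\le3$ outputs $y_n+x_{n+1}$, and receiver $4$ outputs $y_1+y_2+y_3+x_1$. Thus $\E_n=(\e_n+\e_{n+1})^{\top}$ and $\D_n=\e_n+\e_4$, and the products $\A_n=\D_n\E_n$ form
\[
\A=\left[\begin{array}{cccc|cccc|cccc}
1&1&0&0& 0&0&0&0& 0&0&0&0\\
0&0&0&0& 0&1&1&0& 0&0&0&0\\
0&0&0&0& 0&0&0&0& 0&0&1&1\\
1&1&0&0& 0&1&1&0& 0&0&1&1
\end{array}\right].
\]
The sets $\cT_{kj}$ of Lemma~\ref{lem:fit} give the valid sub-hypergraph directly. Row $n\le3$ gives $(n,n,\{n\})$ and $(n,n+1,\{n\})$, and row $4$ gives
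\[
(4,1,\{1\}),\qquad(4,2,\{1,2\}),\qquad(4,3,\{2,3\}),\qquad(4,4,\{3\}).
\]
Each block has rank one, so $\hmr(\G)\le3$.

Now let $\A'$ be the composite adjacency matrix of any valid $\G'$, and put $\mathbf{P}=\sum_n\A'_n$. By \eqref{eq:fit}, row $k$ of $\mathbf{P}$ is $(\e_k+b_k\e_{k+1})^{\top}$ for some $b_k\in\F$, where $\e_5\triangleq\e_1$. The first three rows are independent, so $\sum_n\rank(\A'_n)\ge\rank(\mathbf{P})\ge3$. Hence $\hmr(\G)=3$.

Suppose that $\A'$ attains this value. Then $\det\mathbf{P}=1+b_1b_2b_3b_4$ vanishes, so every $b_k$ is $1$, and the rows of $\mathbf{P}$ span the three-dimensional space of even-weight vectors. The rows of all the blocks span a space of dimension at most $3$ containing this one, so they all have even weight. Only sender $1$ stores $x_1$, so $\A'_1(4,1)=b_4=1$. Since $\A'_1$ is $1$-local, even weight forces $\A'_1(4,2)=1$. Therefore $\G'$ contains $(4,2,\{1,2\})$, the only hyperedge at position $(4,2)$. Neither of its senders stores $x_4$, as claimed in Section~\ref{sec:comp}.

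\end{document}
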